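# A Square-Root Law for Fixed Designs in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logistic bandit, the information carried by an arm depends on the unknown parameter, so pure exploration algorithms learn their allocation from the data. We determine how much this adaptivity can be worth. In dimension $d$ with parameter norm at most $S$, the standard guarantee for an allocation fixed in advance loses a factor of order $d\kappa$, where $\kappa\asymp e^S$. We prove that every arm set has one allocation that loses at most $d^{O(1)}\sqrt\kappa$, simultaneously for all parameters and all pure exploration problems. When $d\ge S^2$, a loss of order $d\sqrt\kappa$ is unavoidable, already for best arm identification and thresholding. We also find the exact exponent of $\kappa$ for every ratio $S/d$. For each fixed $\varepsilon>0$, a polynomial-size semidefinite program gives an allocation within a factor $\kappa^\varepsilon$ of the best one.

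## 1 Introduction

The sequential design of experiments goes back to Chernoff (1959). Much of its recent development concerns pure exploration in bandits, including best arm identification (BAI), the thresholding bandit problem (TBP) and top-$m$ identification. For rewards that are linear in $d$ features, the worst-case value of being sequential is understood. By the theorem of Kiefer and Wolfowitz (1960), one allocation chosen before any data arrive is within a factor $d$ of the best allocation, for every parameter and every question.

Binary rewards change the picture. Under the logistic model, the information in an arm varies with the parameter by a factor of order $\kappa\asymp e^S$. RAGE-GLM (Jun et al., 2021) and Log-TS (Ochoa Rivera and Tewari, 2024) therefore estimate the parameter and optimize a Fisher-weighted design at the estimate. Their warm-up and forced exploration steps use designs that ignore the Fisher weights, and the Kiefer–Wolfowitz guarantee for such a design is a factor $d\kappa/4$. We ask how much of this loss is the true cost of not knowing the parameter. Our contributions are the following.

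- We show that the worst-case loss of a fixed design, measured by exact KL characteristic times, equals a ratio of Fisher informations (Lemma 3.1).
- We prove that every arm set has a fixed design whose loss is at most $d^{C}\sqrt\kappa$, for an absolute constant $C$ (Theorem 6.1).
- We prove that the worst-case loss is $\exp\{\Psi(d,S)+O(\log d+S^{3/4}\log S)\}$ for an explicit function $\Psi$ (Theorem 6.2).
- We prove the matching lower bounds for both BAI and TBP (Theorem 4.1).
- We give an algorithm, Log-FD, that attains the upper bounds up to a factor $\kappa^{\varepsilon}$. It uses no warm-up, forced exploration or tracking.

### 1.1 Paper Structure

Section 2 reviews earlier work. Section 3 sets up the problem and defines the loss of a design. Section 4 proves the lower bound. Section 5 describes Log-FD, Section 6 states the upper bounds, and Section 7 discusses what remains open. The remaining proofs are in the appendices.

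## 2 Related Work

The constant $\kappa$ entered the bandit literature with Filippi et al. (2010), and Faury et al. (2020) removed it from the leading term of the regret. For BAI, Kazerouni and Wein (2021) gave a bound that scales with $\kappa$. Jun et al. (2021) confined this dependence to a warm-up phase, and Mason et al. (2022) studied an adaptive warm-up. Liu et al. (2026) obtained the first-order minimax simple regret up to logarithmic factors. These improvements rely on choosing arms in response to rewards.

Our starting point is the work of Ochoa Rivera and Tewari (2024). They treat general pure exploration problems by replacing the KL divergence with its Fisher approximation and tracking the resulting allocation. Their experiments compare tracking with random sampling. We compare the optimal allocation with the best possible fixed one. For this comparison, the Fisher approximation turns out to be exact.

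In statistics, the dependence of locally optimal designs (Chernoff, 1953) on the unknown parameter is a long-standing difficulty, reviewed by Khuri et al. (2006). The usual responses are Bayesian designs (Chaloner and Larntz, 1989) and minimax or standardized maximin designs (Sitter, 1992; Dette, 1997). That literature characterizes and computes such designs for given design regions. We know of no earlier guarantee for arbitrary arm sets that is polynomial in $d$ and has a power of $\kappa$ smaller than one.

Several of our tools have known sources. Arms in convex position appear in the lower bounds of Dong et al. (2019) and Jun et al. (2021), and Dong et al. also use a Turán-type inequality. Our change of variables is that of Minty (1962). Passing to dense subsets with small enclosing balls, and then cutting by random caps, follows ideas from core-sets (Bădoiu and Clarkson, 2003) and data-dependent hashing (Andoni and Razenshteyn, 2015). The covering argument in Section 5.2 is in the style of Zhang (2002).

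## 3 Background and Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(d)$ for the unit ball of $\mathbb R^d$, and $\mathbb S^p$ for the unit sphere of $\mathbb R^{p+1}$. We set $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$ and use $\succeq$ for the semidefinite order. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

### 3.1 Settings

Let $\mathcal X\subset\mathcal B(d)$ be a set of $K$ arms, not all zero, and let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le S\}$. Under $\theta\in\Theta$, pulling $x$ gives a Bernoulli reward with mean $\mu(x^\top\theta)$, where $\mu(z)=1/(1+e^{-z})$. We have
$$\tfrac14e^{-|z|}\le\dot\mu(z)\le e^{-|z|},\tag{1}$$
so $\kappa:=1/\dot\mu(S)$ lies in $[e^S,4e^S]$.

A pure exploration problem is a map $i^\star$ from $\Theta$ to a finite set of answers. For BAI the answer is the arm with the largest mean, with ties broken arbitrarily. For TBP it is the set of arms whose mean exceeds a given threshold. A strategy is $\delta$-correct if it stops with a wrong answer with probability at most $\delta$ under every $\theta\in\Theta$.

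Let $\mathrm{Alt}(\theta)=\{\lambda\in\Theta:i^\star(\lambda)\ne i^\star(\theta)\}$, and let $\mathrm{KL}_x(\theta,\lambda)$ be the divergence between the two reward laws of arm $x$. A *design* is an element $w$ of the probability simplex $\Sigma$ on $\mathcal X$. Define
$$T(w,\theta)^{-1}=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_xw_x\mathrm{KL}_x(\theta,\lambda),\qquad T^\star(\theta)=\inf_{w\in\Sigma}T(w,\theta).$$

By the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), the stopping time of a $\delta$-correct strategy satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\ge T^\star(\theta).$$
This is the rate attained by asymptotically optimal adaptive strategies (Garivier and Kaufmann, 2016; Degenne et al., 2019). If arms are drawn independently from $w$, Wald's identity gives the same lower bound with $T(w,\theta)$, and Lemma 5.1 below attains it. Thus $T(w,\theta)/T^\star(\theta)$ is the factor lost by committing to $w$.

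### 3.2 The loss of a design

Let $\mathbf H_w(\theta)=\sum_xw_x\dot\mu(x^\top\theta)xx^\top$. Define
$$\Lambda(w)=\sup_{\theta\in\Theta,\ x\in\mathcal X,\ v^\top x\ne0}\frac{\dot\mu(x^\top\theta)(v^\top x)^2}{\|v\|^2_{\mathbf H_w(\theta)}},\qquad \Lambda_{\mathcal X}=\inf_{w\in\Sigma}\Lambda(w),\qquad\Lambda(d,S)=\sup_{\mathcal X}\Lambda_{\mathcal X}.$$
Equivalently, $\Lambda(w)$ is the least number such that
$$\Lambda(w)\,\mathbf H_w(\theta)\succeq\mathbf H_{w'}(\theta)\qquad\text{for all }w'\in\Sigma,\ \theta\in\Theta.\tag{2}$$
Hence $w$ has efficiency at least $1/\Lambda(w)$ relative to the locally optimal design under each of the A-, c-, D-, E- and G-criteria. The same number governs pure exploration.

**Lemma 3.1.** *For every design $w$, $\Lambda(w)$ equals the supremum of $T(w,\theta)/T^\star(\theta)$ over all pure exploration problems and all $\theta\in\Theta$ with $0<T^\star(\theta)<\infty$.*

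*Proof.* Taylor's formula for the Bernoulli log-partition function gives
$$\sum_xw_x\mathrm{KL}_x(\theta,\lambda)=\int_0^1(1-s)\,\|\lambda-\theta\|^2_{\mathbf H_w(\theta+s(\lambda-\theta))}\,ds.\tag{3}$$
Since $\Theta$ is convex, (2) and (3) give $T(w,\theta)\le\Lambda(w)T(w',\theta)$ for every $w'$.

Conversely, take $\theta$ in the interior of $\Theta$, put $\lambda=\theta+\gamma v$, and let the answer be whether the parameter equals $\lambda$. Then
$$\frac{T(w,\theta)}{T^\star(\theta)}=\frac{\max_x\mathrm{KL}_x(\theta,\lambda)}{\sum_xw_x\mathrm{KL}_x(\theta,\lambda)}.$$
By (3), as $\gamma\to0$ this tends to $\max_x\dot\mu(x^\top\theta)(v^\top x)^2/\|v\|^2_{\mathbf H_w(\theta)}$. Boundary points of $\Theta$ follow by continuity. ∎

Our bounds involve the function
$$\Psi(d,S)=\min_{0\le t<1}\Big\{\frac d2\log\frac1{1-t^2}+\frac S2(1-t)\Big\}.$$
With $\alpha=S/d$, it has the closed form
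$$\Psi(d,S)=\frac d2\Big(1+\alpha-\sqrt{1+\alpha^2}+\log\frac{1+\sqrt{1+\alpha^2}}2\Big).$$
The definition gives $S/2-S^2/(8d)\le\Psi(d,S)\le S/2$. For $S\ge2$, the choice $t=1-1/S$ gives $\Psi(d,S)=O(d\log S)$.

## 4 Sample Complexity Lower Bound

**Theorem 4.1.** *Let $d\ge4$ and $S\ge2$. Consider BAI, or TBP with threshold $1/2$. There is an arm set on which every design $w$ satisfies*
$$T(w,\theta)\ge c\,S^{-5/2}e^{\Psi(d,S)}\,T^\star(\theta)$$
*for some $\theta\in\Theta$ with $0<T^\star(\theta)<\infty$. If $d\ge S^2$, the same statement holds with the factor $c\,d\,e^{S/2}$.*

*Proof.* Put $S_0=S-1$, $p=d-3$ and $\varphi(t)=e^{S_0(t-1)/2}$. Let $Z=\mathbb E\varphi(s_1)$ for $s$ uniform on $\mathbb S^p$. Rounding the uniform law to a fine net gives a finite set $\mathcal N\subset\mathbb S^p$ and a law $\nu$ on it such that
$$\sum_{s\in\mathcal N}\nu_s\varphi(s^\top s')\le2Z\qquad\text{for all }s'\in\mathbb S^p.$$
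Fix $r\in(S_0/S,1)$ and $\epsilon=\sqrt{1-r^2}$. For $s\in\mathcal N$ and small $|\gamma|$, define arms and parameters by
$$x_s^\pm=\Big(\frac{rs}{\sqrt2},\frac r{\sqrt2},\pm\epsilon\Big),\qquad\theta_{s,\gamma}=\Big(\frac{S_0s}{r\sqrt2},-\frac{S_0}{r\sqrt2},\frac\gamma\epsilon\Big)\in\Theta.$$
Under $\theta_{s,\gamma}$, the arm $x_{s'}^\pm$ has logit $S_0(s^\top s'-1)/2\pm\gamma$. For small $\gamma>0$, the arm $x_s^+$ is the best arm and the only arm above the threshold. In both problems $\theta_{s,-\gamma}$ is an alternative.

Given $w$, averaging over $\nu$ and using (1) yields an $s$ with $\sum_xw_x\dot\mu(x^\top\theta_{s,0})\le2Z$. By (3), as $\gamma\to0$,
$$T(w,\theta_{s,\gamma})^{-1}\le(4+o(1))\gamma^2Z.$$

Now put weight $1/4$ on each of $x_s^\pm$ and spread the remaining weight uniformly. Any alternative either moves the logit of one of $x_s^\pm$ by at least $\gamma$, or moves another logit by an amount bounded below independently of $\gamma$. Therefore $T^\star(\theta_{s,\gamma})^{-1}\ge(1-o(1))\gamma^2/32$. The ratio $T/T^\star$ is at least $(1-o(1))/(128Z)$.

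By Lemma D.1,
$$Z\le e^{-S_0/2}+\frac{S_0}2\int_0^1\varphi(t)(1-t^2)^{p/2}dt\le Se^{-\Psi(p,S_0)}.$$
The minimizer $t$ in $\Psi(p,S_0)$ satisfies $1/(1-t^2)=1+tS_0/(2p)\le S$. Hence $\Psi(d,S)\le\Psi(p,S_0)+\frac32\log S+\frac12$, which proves the first claim.

For the second claim, take $p+1=\lfloor(d-1)/2\rfloor\ge d/4$. Replace the last coordinates $\pm\epsilon$ and $\gamma/\epsilon$ by the vectors $\pm\epsilon s$ and $\gamma s/\epsilon$, padding with a zero if needed. The logits become $S_0(s^\top s'-1)/2\pm\gamma s^\top s'$, and the same argument applies with $\varphi(t)=t^2e^{S_0(t-1)/2}$. We have $\mathbb Es_1^4\le3/(p+1)^2$ and $\mathbb Ee^{S_0s_1}\le e^{S_0^2/(2p+2)}$. When $d\ge S^2$, Cauchy–Schwarz therefore gives $Z\le Ce^{-S/2}/d$. ∎

## 5 Logistic Fixed-Design Algorithm

Log-FD computes one design from $\mathcal X$ and $S$ and samples from it until a likelihood ratio test stops. The design does not depend on the question being asked.

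### 5.1 Stopping rule

After $n$ rounds, let $N_x(n)$ be the number of pulls of $x$ and $\hat p_x(n)$ its empirical mean. Writing $\mathrm{kl}$ for the Bernoulli divergence, define for each answer $i$
$$Z_i(n)=\inf_{\lambda\in\Theta:\,i^\star(\lambda)\ne i}\ \sum_xN_x(n)\,\mathrm{kl}\big(\hat p_x(n),\mu(x^\top\lambda)\big).$$
Let $\tau_\delta$ be the first $n$ at which $\max_iZ_i(n)$ exceeds $\beta(\delta,n)=\log(1/\delta)+(K+2)\log(n+1)$. We then return a maximizing answer. This is the usual Chernoff rule, and the next lemma is standard.

**Lemma 5.1.** *If arms are drawn independently from $w$, this rule is $\delta$-correct and*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le T(w,\theta).$$

### 5.2 Sampling rule

Fix $\eta\in(0,1)$, and let $\Pi$ be the projection onto $\mathcal B(d)$. Let $U_\eta$ be the set of points reachable from $0$ by at most $\eta^{-2}$ moves $u\mapsto\Pi(u\pm\eta x)$ with $x\in\mathcal X$. Then $|U_\eta|\le(2K+1)^{1/\eta^2}$, whatever the dimension. Consider the semidefinite program
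$$\min_{\omega\in\mathbb R_+^{\mathcal X}}\sum_x\omega_x\quad\text{subject to}\quad\mathbf H_\omega(Su)\succeq\dot\mu(Sx^\top u)\,xx^\top\quad(u\in U_\eta,\ x\in\mathcal X).\tag{4}$$

**Lemma 5.2.** *If $\omega$ solves (4), then $w=\omega/\sum_x\omega_x$ satisfies $\Lambda(w)\le e^{2\eta S}\Lambda_{\mathcal X}$.*

> **Algorithm 1: Log-FD**
>
> **Input:** arms $\mathcal X$, radius $S$, accuracy $\eta$, answer map $i^\star$, confidence $\delta$.
>
> 1. Solve (4) and normalize the solution to obtain $w$.
> 2. Draw arms independently from $w$ until $\max_iZ_i(n)>\beta(\delta,n)$.
> 3. Return an answer that maximizes $Z_i(n)$.

## 6 Sample Complexity of Log-FD

Lemmas 3.1, 5.1 and 5.2 reduce the analysis of Log-FD to the size of $\Lambda(d,S)$. The next two theorems are our main results.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $S>0$,*
$$\Lambda(d,S)\le d^{C}e^{S/2}.$$
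*If $S\ge2$ and $d\ge S^2$, then also $\Lambda(d,S)\ge c\,d\,e^{S/2}$.*

**Theorem 6.2.** *For all $d\ge2$ and $S\ge2$,*
$$\log\Lambda(d,S)=\Psi(d,S)+O\big(\log d+S^{3/4}\log S\big).$$

As $S\to\infty$, Theorem 6.2 gives the following rates. Here $\varepsilon>0$ is fixed.

| Dimension | Worst-case loss of the best fixed design |
|---|---|
| $S^{3/4+\varepsilon}\le d=o(S)$ | $(S/d)^{(1/2+o(1))d}$ |
| $S/d\to\alpha\in(0,\infty)$ | $\kappa^{\Psi(1,\alpha)/\alpha+o(1)}$, with exponent about $0.387$ at $\alpha=1$ |
| $S=o(d)$ and $\log d=o(S)$ | $\kappa^{1/2+o(1)}$ |

**Corollary 6.3.** *Let $d\ge2$ and let $\mathcal X$ be any arm set.*

*(i) For $\varepsilon\in(0,1)$, Log-FD with $\eta=\varepsilon/2$ is $\delta$-correct. For every pure exploration problem and every $\theta\in\Theta$,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le\kappa^\varepsilon\Lambda(d,S)\,T^\star(\theta)\le d^C\kappa^{1/2+\varepsilon}\,T^\star(\theta).$$

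*(ii) There is a design $w$, depending on $\mathcal X$ alone, such that for all $\theta\in\mathbb R^d$ and $w'\in\Sigma$,*
$$\mathbf H_{w'}(\theta)\preceq2d^C(2+\|\theta\|)^2e^{\|\theta\|/2}\,\mathbf H_w(\theta).$$

*Proof.* Part (i) combines the three lemmas with Theorem 6.1. For (ii), let $w^{(n)}$ be a design given by Theorem 6.1 at radius $n$. Take $w=\sum_{n\ge1}w^{(n)}/(n(n+1))$ and apply (2) with $n=\lfloor\|\theta\|\rfloor+1$. ∎

**Idea of the proofs.** By duality, an adversary chooses a distribution over pairs $(u,x)$, where $Su$ is a parameter and $x$ is an arm that is informative for it. We must show that the arm $x'$ of an independent pair is also informative for $Su$ often enough. This requires $|u^\top x'|$ to be small. A one-sided convexity bound does not suffice, because large logits of either sign are uninformative.

We pass to a subset on which the vectors $(u+x)/2$ and $(u-x)/2$ behave like random points on spheres, with squared radii $A$ and $B$. On this subset, $u^\top x'$ is typically close to $u^\top x+B-A$. After a normalization both squared radii are at most $1/2$, which explains the square root.

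For the exact exponent, we shrink the larger radius with random caps. That radius may jump below the other one, so that the logits skip over zero. Lemma C.1 shows that we can then exchange the roles of the two radii at no extra cost.

## 7 Discussion

Adaptive sampling in logistic pure exploration can save a factor of order $\sqrt\kappa$ over the best fixed design. Up to a polynomial in $d$, it can never save more. Through (2), the upper bounds also give a Kiefer–Wolfowitz-type guarantee for logistic regression with an unknown parameter.

Our $\kappa$ is defined by the norm bound. We claim no square-root gain in the instance constant $\kappa_0=\max_x1/\dot\mu(x^\top\theta)$. Mixing our design equally with the Kiefer–Wolfowitz design does retain the classical $O(d\kappa_0)$ bound on the Fisher ratio at $\theta$.

Three questions remain open.

- The constant $C$ from our proof is large, and we do not know the correct power of $d$.
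- Theorem 6.2 does not identify the leading term when $d$ is below about $S^{3/4}$. For fixed $d$, the problem resembles the minimal distance problem for points and lines (Cohen et al., 2024; Pohoata, 2026).
- The size of (4) is exponential in $\eta^{-2}$, and a practical construction of the design would be valuable.

## References

- Andoni, A. and Razenshteyn, I. (2015). Optimal data-dependent hashing for approximate near neighbors. *STOC*.
- Bădoiu, M. and Clarkson, K. L. (2003). Smaller core-sets for balls. *SODA*.
- Chaloner, K. and Larntz, K. (1989). Optimal Bayesian design applied to logistic regression experiments. *J. Statist. Plann. Inference* 21.
- Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Cohen, A., Pohoata, C. and Zakharov, D. (2024). Lower bounds for incidences. arXiv:2409.07658.
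- Degenne, R., Koolen, W. M. and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *J. R. Stat. Soc. B* 59.
- Dong, S., Ma, T. and Van Roy, B. (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.
- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Filippi, S., Cappé, O., Garivier, A. and Szepesvári, C. (2010). Parametric bandits: the generalized linear case. *NeurIPS*.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
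- Kazerouni, A. and Wein, L. M. (2021). Best arm identification in generalized linear bandits. *Oper. Res. Lett.* 49.
- Khuri, A. I., Mukherjee, B., Sinha, B. K. and Ghosh, M. (2006). Design issues for generalized linear models: a review. *Statist. Sci.* 21.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Liu, S., Bakhtiari, A., Ayoub, A., Hao, B. and Szepesvári, C. (2026). Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167.
- Mason, B., Jun, K.-S. and Jain, L. (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI*.
- Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.
- Ochoa Rivera, E. and Tewari, A. (2024). Near optimal pure exploration in logistic bandits. arXiv:2410.20640.
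- Pohoata, C. (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
- Sitter, R. R. (1992). Robust designs for binary data. *Biometrics* 48.
- Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *JMLR* 2.

## A Stopping and Sampling

**Proof of Lemma 5.1.** A wrong answer at round $n$ implies
$$D_n:=\sum_xN_x(n)\,\mathrm{kl}(\hat p_x(n),\mu(x^\top\theta))>\beta(\delta,n).$$
Given the arms pulled, the vector of success counts takes at most $(n+1)^K$ values. Each has probability at most $e^{-D_n}$, with $D_n$ evaluated at that value. The error probability is therefore at most $\sum_{n\ge1}\delta(n+1)^{-2}<\delta$.

Suppose $T(w,\theta)<\infty$ and fix $0<b<T(w,\theta)^{-1}$. Divided by $n$, the sum defining $Z_i(n)$ is a continuous function of the $2K$ empirical frequencies of arm–reward pairs. The continuity is uniform over $\lambda$, since all logits lie in $[-S,S]$. So there is $\xi>0$ such that $Z_{i^\star(\theta)}(n)\ge bn$ whenever all frequencies are within $\xi$ of their means.

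By Hoeffding's inequality, $\mathbb P_\theta(\tau_\delta>n)\le4Ke^{-2n\xi^2}$ whenever $bn>\beta(\delta,n)$. Summing over $n$ gives $\mathbb E_\theta[\tau_\delta]\le(1+o(1))\log(1/\delta)/b$. Now let $b$ increase to $T(w,\theta)^{-1}$. ∎

**Proof of Lemma 5.2.** For each design $w'$ of finite loss, $\Lambda(w')w'$ is feasible in (4). Hence $\sum_x\omega_x\le\Lambda_{\mathcal X}$.

Fix $u\in\mathcal B(d)$ and start from $u'=0$. If $|x^\top(u-u')|>\eta$ for some arm $x$, one of the moves $u'\mapsto\Pi(u'\pm\eta x)$ lowers $\|u-u'\|^2$ by at least $\eta^2$. So some $u'\in U_\eta$ has $|x^\top(u-u')|\le\eta$ for all arms. Since $\log\dot\mu$ is $1$-Lipschitz, for every arm $x$,
$$\mathbf H_\omega(Su)\succeq e^{-\eta S}\mathbf H_\omega(Su')\succeq e^{-2\eta S}\dot\mu(Sx^\top u)xx^\top.\qquad∎$$

## B The Square-Root Law

### B.1 Duality

A *system* is a finite family $(\pi_i,u_i,x_i,v_i)$ with $\pi_i>0$, $\sum_i\pi_i=1$, $u_i,x_i\in\mathcal B(d)$ and $v_i^\top x_i=1$. Define
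$$c_{ij}=|u_i^\top x_j|-|u_i^\top x_i|,\qquad k_{ij}=(v_i^\top x_j)^2e^{-Sc_{ij}},\qquad V=\max_j\sum_i\pi_ik_{ij}.$$
Changing the sign of any $u_i$ leaves these quantities unchanged.

**Lemma B.1.** *If $V\ge V_0>0$ for every system in $\mathbb R^d$, then every arm set has a design with $\Lambda(w)\le4/V_0$.*

*Proof.* Fix $\mathcal X$. To each triple $(u,x,v)$ with $u\in\mathcal B(d)$, $x\in\mathcal X$ and $v^\top x=1$, associate the closed set of designs satisfying
$$\sum_{y\in\mathcal X}w_y(v^\top y)^2e^{-S(|u^\top y|-|u^\top x|)}\ge V_0.$$
By the hypothesis and the minimax theorem, any finitely many of these sets intersect. By compactness of $\Sigma$, some $w$ lies in all of them. By (1), this $w$ satisfies $\|v\|^2_{\mathbf H_w(Su)}\ge(V_0/4)\dot\mu(Su^\top x)$ for every triple. The ratio defining $\Lambda(w)$ is unchanged by scaling $v$, so the claim follows. ∎

Fix a system. For a nonempty set $G$ of indices, $\mathbb P_G$ and $\mathbb E_G$ refer to two independent indices $i,j$, each drawn from $\pi$ conditioned on $G$. Put $\bar c_{ij}=(c_{ij}+c_{ji})/2$. Call $(i,j)$ *linked*, written $i\sim j$, if
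$$|(v_i^\top x_j)(v_j^\top x_i)|\ge d^{-2}.$$
In particular, $i\sim i$.

**Lemma B.2.** *For all nonnegative weights $\omega_i$, we have $\sum_{i\sim j}\omega_i\omega_j\ge d^{-2}(\sum_i\omega_i)^2$, where the sum is over ordered pairs. Moreover, for every nonempty $G$,*
$$V\ge d^{-2}\,\pi(G)\,\mathbb E_G\big[\mathbf 1_{i\sim j}\,e^{-S\bar c_{ij}}\big].\tag{5}$$

*Proof.* The matrix with entries $(v_i^\top x_j)(v_j^\top x_i)=\langle v_i\otimes x_i,\,x_j\otimes v_j\rangle$ has unit diagonal and rank at most $d^2$. If $d^2+1$ indices were pairwise unlinked, their submatrix would be strictly diagonally dominant and hence invertible. So the graph of links has independence number at most $d^2$.

The theorem of Motzkin and Straus (1965) states that a graph with adjacency matrix $\mathbf E$ and independence number $\alpha$ satisfies $\omega^\top(\mathbf I+\mathbf E)\omega\ge(\sum_i\omega_i)^2/\alpha$ for all $\omega\ge0$. This gives the first claim.

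For (5), averaging over $j\in G$ gives $V\ge\pi(G)\mathbb E_G[k_{ij}]=\pi(G)\mathbb E_G[(k_{ij}+k_{ji})/2]$. Now apply the arithmetic–geometric mean inequality. ∎

### B.2 Regular sets

Put $a_i=(u_i+x_i)/2$ and $b_i=(u_i-x_i)/2$. Then
$$\|a_i\|^2+\|b_i\|^2\le1,\qquad\|a_i\|^2-\|b_i\|^2=u_i^\top x_i.\tag{6}$$
For nonempty $G$, let $A(G)$ and $B(G)$ be the squared radii of the smallest balls containing $\{a_i\}_{i\in G}$ and $\{b_i\}_{i\in G}$. Their centres $\bar a$ and $\bar b$ lie in the respective convex hulls, so they have norm at most $1$. Both radii can only decrease when we pass to a subset.

Fix $\eta\in(0,1)$ and put $L=\eta^{-2}\log(60d^2)$. Call $G$ *regular* if it maximizes
$$\pi(G')\,e^{-L(A(G')+B(G'))}$$
among its own nonempty subsets $G'$.

**Lemma B.3.** *Every nonempty set $G_0$ contains a regular set $G$ with $\pi(G)\ge e^{-2L}\pi(G_0)$.*

*For a regular set $G$, write $A=A(G)$, $B=B(G)$, $m=\|\bar a\|^2-\|\bar b\|^2$ and $m'=m+A-B$. With $\mathbb P_G$-probability at least $1/(2d^2)$, the pair $(i,j)$ is linked and the following hold for both $(i,j)$ and $(j,i)$:*
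$$|u_i^\top x_j-m|\le8\eta,\qquad|u_i^\top x_i-m'|\le6\eta,\qquad\|b_i\|^2\ge\|\bar b\|^2+B-3\eta,$$
$$\|a_i-a_j\|^2\ge2A-10\eta,\qquad\|b_i-b_j\|^2\ge2B-10\eta.$$

We call these the *good pairs* of $G$. They satisfy
$$\bar c_{ij}\le|m|-|m'|+14\eta.\tag{7}$$

*Proof.* A maximizer among the nonempty subsets of $G_0$ is regular. Its mass bound follows from $0\le A+B\le2$.

Let $G$ be regular and put $\epsilon=1/(60d^2)$. A subset on which $A$ or $B$ drops by at least $\eta^2$ has relative mass at most $e^{-L\eta^2}=\epsilon$. If $\|y\|\le1$ and $y^\top(a_i-\bar a)\ge\eta$, then $\|a_i-\bar a-\eta y\|^2\le A-\eta^2$. Therefore, for each fixed $y\in\mathcal B(d)$,
$$\mathbb P_G\big(|y^\top(a_i-\bar a)|\ge\eta\big)\le2\epsilon,\qquad\mathbb P_G\big(\|a_i-\bar a\|^2\le A-\eta\big)\le\epsilon.$$
The same bounds hold for $b$.

Write $a_i^\top b_j-\bar a^\top\bar b=(a_i-\bar a)^\top b_j+\bar a^\top(b_j-\bar b)$. By independence of $i$ and $j$, its absolute value is at most $2\eta$, except with probability $4\epsilon$. The same argument compares $b_i^\top a_j$, $a_i^\top a_j$ and $b_i^\top b_j$ with the corresponding products of centres.

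Expanding around $\bar a$ shows that $\|a_i\|^2$ is within $3\eta$ of $\|\bar a\|^2+A$, except with probability $3\epsilon$. The analogous statements hold for $a_j$, $b_i$ and $b_j$.

The total failure probability is at most $28\epsilon<1/(2d^2)$, while $\mathbb P_G(i\sim j)\ge d^{-2}$ by Lemma B.2. The stated inequalities follow from $u_i^\top x_j=(a_i+b_i)^\top(a_j-b_j)$, from (6), and from expanding the squared distances. ∎

### B.3 Proof of Theorem 6.1

The lower bound follows from Theorem 4.1 and Lemma 3.1. For the upper bound, Lemma B.1 shows that it suffices to prove $V\ge d^{-C}e^{-S/2}$. Constant factors can be absorbed because $d\ge2$.

Let $\eta$ be a small absolute constant, fixed in Step 2. The constants in $O(\sqrt\eta)$ below do not depend on $\eta$. Take a regular set $G$ with $\pi(G)\ge e^{-2L}=d^{-O(1)}$.

**Step 1: reduction to an extreme case.** If $|m|-|m'|\le\frac12-14\eta$, then (5), (7) and Lemma B.3 finish the proof. Suppose otherwise.

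Negating every $u_i$ replaces $(a_i,b_i)$ by $(-b_i,-a_i)$ and preserves regularity. We may therefore assume $m\le0$, so that
$$\|\bar b\|^2\ge|m|\ge\tfrac12+|m'|-14\eta.$$
A good pair exists, and (6) gives $\|b_i\|^2\le(1+|u_i^\top x_i|)/2$. Hence
$$\|\bar b\|^2+B\le\tfrac12+\tfrac12|m'|+6\eta.$$
Together these give $B\le20\eta$. Thus $\|b_i-\bar b\|=O(\sqrt\eta)$ for every $i\in G$. Using (6) again, all $i,j\in G$ satisfy
$$b_i^\top b_j\ge\tfrac12-O(\sqrt\eta),\qquad p_{ij}:=a_i^\top a_j\le\tfrac12+O(\sqrt\eta).$$

**Step 2: a bound for every pair.** Choose $G'\subset G$ with $\pi(G')\ge\eta\pi(G)/3$ on which $\bar b^\top a_i$ varies by at most $\eta$. For $i,j\in G'$, put
$$s_{ij}=p_{ij}-b_i^\top b_j,\qquad r_{ij}=b_i^\top a_j-a_i^\top b_j.$$
Then $s_{ij}\le O(\sqrt\eta)$ and $|r_{ij}|=O(\sqrt\eta)$. Fix $\eta$ so small that $s_{ij}\le\frac16$, $|r_{ij}|\le\frac16$ and $p_{ij}\le\frac23$.

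Since $u_i^\top x_j=s_{ij}+r_{ij}$ and $u_j^\top x_i=s_{ij}-r_{ij}$,
$$\bar c_{ij}=\max\{|s_{ij}|,|r_{ij}|\}-\tfrac12\big(|u_i^\top x_i|+|u_j^\top x_j|\big).$$
By (6), $b_i^\top b_j\le\frac12+\frac14(|u_i^\top x_i|+|u_j^\top x_j|)$. Therefore
$$\bar c_{ij}\le\max\{\tfrac16,\ \tfrac12-p_{ij}\}\le\tfrac12-\min\{p_{ij}/2,\ p_{ij}\}.$$
With $Y=\mathbf 1_{i\sim j}\,e^{Sp_{ij}/2}$, this gives $\mathbf 1_{i\sim j}\,e^{-S\bar c_{ij}}\ge e^{-S/2}\min\{Y,Y^2\}$.

**Step 3: Gaussian reweighting.** Let $\xi$ be a standard Gaussian vector and put
$$f_i=\exp\big(\sqrt{S/2}\,\xi^\top a_i-S\|a_i\|^2/4\big).$$
Then $\mathbb E_\xi f_i=1$ and $\mathbb E_\xi[f_if_j]=e^{Sp_{ij}/2}$. Apply Lemma B.2 to the weights $\pi_if_i/\pi(G')$ on $G'$, average over $\xi$, and use Jensen's inequality. This gives $\mathbb E_{G'}Y\ge d^{-2}$.

For $y\ge0$ we have $\min\{y,y^2\}\ge d^{-2}y-d^{-4}/4$. So (5) yields
$$V\ge\tfrac34d^{-6}\pi(G')e^{-S/2}\ge d^{-C}e^{-S/2}.\qquad∎$$

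## C The Exact Exponent

### C.1 The cost of exchanging the radii

For $t\in[0,1)$ and $R\ge0$, define
$$I(t)=-\tfrac d2\log(1-t^2),\qquad J(t)=-\tfrac d2\log(1-t),\qquad\psi(R)=\min_t\{I(t)+SR(1-t)\}.$$
The function $\psi$ is nondecreasing and $\psi(\frac12)=\Psi(d,S)$. For fixed $R>0$, the minimizer $t_*\in(0,1)$ satisfies
$$SR(1-t_*)=\frac{d\,t_*}{1+t_*}.\tag{8}$$
Put
$$\Delta=\frac{1-t_*}4,\qquad g(t)=\frac{I(t)+SR(1-t)-\psi(R)}S.$$
Since $I$ is increasing,
$$0\le g(t)\le R(t_*-t)\qquad(0\le t\le t_*).\tag{9}$$

**Lemma C.1.** *If $0\le t\le t'\le t_*$ and $t'-t\le\Delta$, then $J(t')+\psi(g(t))\le\psi(R)$.*

*Proof.* Define $s\in[0,t_*]$ by $(1-s)(1-t')=1-t_*$. By (9), $g(t)\le R(1-t')-3R\Delta$. Using $s$ in the minimum that defines $\psi(g(t))$, and then (8), we get
$$\psi(g(t))\le I(s)+SR(1-t_*)-\frac{3d}4(1-s)\frac{t_*}{1+t_*}.$$
Also $J(t')+I(s)=I(t_*)+\frac d2\log\frac{1+t_*}{1+s}$. It remains to check that
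$$\log\frac{1+t_*}{1+s}\le\frac32(1-s)\frac{t_*}{1+t_*}.$$
By concavity, $\log(1+s)\ge s\log2\ge s\log(1+t_*)$, so the left side is at most $(1-s)\log(1+t_*)$. By convexity, $(1+t_*)\log(1+t_*)\le2t_*\log2\le\frac32t_*$. ∎

### C.2 Proof of Theorem 6.2

For $d\ge4$, the lower bound follows from Theorem 4.1 and Lemma 3.1. For $d\le3$, it follows from $\Lambda\ge1$ and $\Psi=O(\log S)$.

If $d\ge S^2$, the upper bound follows from Theorem 6.1, since $\Psi\ge S/2-1/8$. If $d<S^{3/4}$, embed the arms in dimension $\lceil S^{3/4}\rceil$, where $\Psi=O(S^{3/4}\log S)$. So it suffices to treat $S^{3/4}\le d\le S^2$.

Take $\eta=S^{-1/4}$ and $\ell=2L$. Then
$$d\ge S\eta,\qquad\ell=O(\sqrt S\log S),\qquad e^\ell\ge3(2d+2).$$

**Step 1: normalization.** Fix a system and choose the signs so that $u_i^\top x_i\le0$ for all $i$. For some $h>0$, the indices with $|u_i^\top x_i|\in[h-\eta,h]$ have mass at least $\eta/2$. All sets below consist of such indices.

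Put $\tilde b_i=b_i/\sqrt{1+h}$ and $\tilde B(G)=B(G)/(1+h)$. By (6), $A(G)\le\frac12$ and $\tilde B(G)\le\frac12$. In particular, $\tilde B\le B\le\tilde B+h/2$.

For a regular set, Lemma B.3 gives $|m'+h|\le7\eta$. Since $m=m'-A+B$, inequality (7) shows that good pairs satisfy $\bar c_{ij}\le\max\{A-B,\,B-A-2h\}+28\eta$. Thus good pairs satisfy
$$\bar c_{ij}\le|A-\tilde B|+28\eta,\qquad\|a_i-a_j\|^2\ge2A-10\eta,\qquad\|\tilde b_i-\tilde b_j\|^2\ge2\tilde B-10\eta.\tag{10}$$
These inequalities are symmetric in $(a,A)$ and $(\tilde b,\tilde B)$.

We claim that every regular set $G_0$, with $R=\max\{A(G_0),\tilde B(G_0)\}$, satisfies
$$\log\frac{\pi(G_0)}V\le\psi(R)+\frac{48\ell R}\eta+33S\eta+\log(2d^4).\tag{11}$$
Some regular set has mass at least $\eta e^{-\ell}/2$, and $R\le\frac12$. So (11) gives $\log(1/V)\le\Psi(d,S)+O(S^{3/4}\log S)$, and Lemma B.1 then proves the theorem.

We prove (11) by induction over the finitely many values of $R$. By symmetry, assume $A(G_0)=R$. From (5), (10) and Lemma B.3,
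$$\log\frac{\pi(G_0)}V\le S\big(R-\tilde B(G_0)\big)+28S\eta+\log(2d^4).$$
This proves (11) if $R\le\eta$. If $R>\eta$, define $t_*$, $\Delta$ and $g$ from $R$ as in Section C.1. The same display proves (11) if $\tilde B(G_0)\ge g(0)=R-\psi(R)/S$.

Assume from now on that $R>\eta$ and $\tilde B(G_0)<g(0)$. If $t_*\le\frac12$, then $R(1-t_*)\ge\eta/2$. Otherwise (8) gives $R(1-t_*)\ge d/(3S)\ge\eta/3$. In both cases,
$$R\Delta\ge\eta/12.\tag{12}$$

**Step 2: nested random caps.** With $\bar a$ the centre for $G_0$, define for $i\in G_0$
$$\hat a_i=R^{-1/2}\Big(a_i-\bar a,\ \sqrt{R-\|a_i-\bar a\|^2}\Big)\in\mathbb S^d.$$
For $z\in\mathbb S^d$, let $\mathcal C(z,t)=\{i\in G_0:\hat a_i^\top z\ge\sqrt t\}$. On this set $\|\hat a_i-\sqrt t\,z\|^2\le1-t$. Therefore
$$A(G)\le R(1-t)\qquad\text{for every nonempty }G\subset\mathcal C(z,t).\tag{13}$$

Let $t_k=\min\{k\Delta,t_*\}$. For $k=1,2,\dots$ we construct a uniform random point $z_k\in\mathbb S^d$ and a random set $G_k\subset G_{k-1}\cap\mathcal C(z_k,t_k)$, either empty or regular, such that
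$$\mathbb E\,\pi(G_k)\ge\pi(G_0)\,e^{-J(t_k)-2k\ell}.\tag{14}$$
We enter step $k$ only when $t_{k-1}<t_*$ and every nonempty realization of $G_{k-1}$ has $\tilde B(G_{k-1})<g(t_{k-1})$. This holds for $k=1$.

Draw $z_1$ uniformly. For $k\ge2$, write $t=t_{k-1}$ and $t'=t_k$, and set
$$z_k=\sqrt{t/t'}\,z_{k-1}+\sqrt{1-t/t'}\,\xi,$$
where $\xi$ is a fresh uniform unit vector orthogonal to $z_{k-1}$. By rotation invariance, $z_k$ is uniform. We show that, given the past, every $i\in G_{k-1}$ satisfies
$$\mathbb P\big(i\in\mathcal C(z_k,t_k)\big)\ge\frac{e^{-(J(t_k)-J(t_{k-1}))}}{2d+2}.\tag{15}$$

For $k=1$ this is Lemma D.1. For $k\ge2$, we have
$$t'-t\le\min\{t,(1-t)/4\}\le\sqrt t-t,$$
where the last inequality follows by treating $t\le\frac14$ and $t>\frac14$ separately. So $t'\le\sqrt t$.

Put $y=\hat a_i^\top z_{k-1}\ge\sqrt t$. If $y=1$, the event in (15) is certain. Otherwise it says that one coordinate of a uniform point on $\mathbb S^{d-1}$ is at least
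$$\frac{t'-y\sqrt t}{\sqrt{t'-t}\,\sqrt{1-y^2}}.$$
The derivative of this expression in $y$ has the sign of $yt'-\sqrt t\le0$. So the expression is at most its value at $y=\sqrt t$, which is $\sqrt{(t'-t)/(1-t)}$. Lemma D.1 now gives (15).

If $G_{k-1}\cap\mathcal C(z_k,t_k)$ is nonempty, choose by a fixed rule a regular subset $G$ that carries at least an $e^{-\ell}$ fraction of its mass. It satisfies $\tilde B(G)<g(t_{k-1})$ and has exactly one of three types:

- **(a)** $A(G)<\tilde B(G)$;
- **(b)** $A(G)\ge\tilde B(G)\ge g(t_k)$;
- **(c)** $A(G)\ge\tilde B(G)$ and $\tilde B(G)<g(t_k)$.

Select a type that contributes at least one third of the expected mass. Set $G_k=G$ when $G$ has that type, and $G_k=\emptyset$ otherwise. Then (14) follows from (15) and $3(2d+2)\le e^\ell$.

If the selected type is (c), then $g(t_k)>0$, so $t_k<t_*$ and we go on to step $k+1$. The construction therefore ends with type (a) or (b), at a step
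$$k\le\lceil t_*/\Delta\rceil\le1/\Delta\le12R/\eta.\tag{16}$$

**Step 3: type (a).** Fix a realization of $G_k$ whose mass is at least the right side of (14). It is regular, and its larger squared radius is $R'=\tilde B(G_k)<g(t_{k-1})$. By (9) and (12),
$$R'\le R\big(1-4\Delta-(k-1)\Delta\big)\le R-k\eta/12.$$
The induction hypothesis applies to $G_k$ and gives
$$\log\frac{\pi(G_0)}V\le J(t_k)+\psi(R')+2k\ell+\frac{48\ell R'}\eta+33S\eta+\log(2d^4).$$
Lemma C.1 gives $J(t_k)+\psi(R')\le\psi(R)$. Also $2k\ell+48\ell R'/\eta\le48\ell R/\eta$. This proves (11).

**Step 4: type (b).** Write $t=t_k$, and let $\mathcal P$ be the random set of good pairs of $G_k$, empty if $G_k$ is empty. By Lemma B.3, Jensen's inequality and (14),
$$\sum_{i,j\in G_0}\pi_i\pi_j\,\mathbb P\big((i,j)\in\mathcal P\big)\ge\frac{\pi(G_0)^2}{2d^2}\,e^{-2J(t)-4k\ell}.\tag{17}$$

Fix a pair that belongs to $\mathcal P$ with positive probability. It is linked. Put $q=\max\{t,\hat a_i^\top\hat a_j\}$. We have $2R(1-\hat a_i^\top\hat a_j)\ge\|a_i-a_j\|^2$. In any realization where the pair is good, (10) and (13) therefore give $A(G_k)\le R(1-q)+5\eta$. Since the type is (b),
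$$\bar c_{ij}\le R(1-q)-g(t)+33\eta.\tag{18}$$

Membership in $\mathcal P$ requires $(\hat a_i+\hat a_j)^\top z_k\ge2\sqrt t$, and $\|\hat a_i+\hat a_j\|^2\le2(1+q)$. Since $z_k$ is uniform, Lemma D.1 gives
$$\mathbb P\big((i,j)\in\mathcal P\big)\le\Big(1-\frac{2t}{1+q}\Big)^{d/2}.\tag{19}$$

Consider $F(q)=\frac d2\log\big(1-\frac{2t}{1+q}\big)+SR(1-q)$. For $q\ge t$,
$$F'(q)=\frac{d\,t}{(1+q)(1+q-2t)}-SR\le\frac{d\,t}{1-t^2}-SR\le0,$$
where the last step uses $t\le t_*$ and (8). Hence
$$F(q)\le F(t)=I(t)-2J(t)+SR(1-t)=\psi(R)+Sg(t)-2J(t).$$
Combining this with (18) and (19), every pair $i,j\in G_0$ satisfies
$$\mathbb P\big((i,j)\in\mathcal P\big)\le e^{\psi(R)-2J(t)+33S\eta}\ \mathbf 1_{i\sim j}\,e^{-S\bar c_{ij}}.$$
Substituting into (17) and applying (5) to $G_0$, we obtain
$$V\ge\frac{\pi(G_0)}{2d^4}\,e^{-\psi(R)-33S\eta-4k\ell}.$$
By (16), $4k\ell\le48\ell R/\eta$. This proves (11) and completes the proof. ∎

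## D A Useful Lemma

**Lemma D.1.** *Let $p\ge1$, let $z$ be uniform on $\mathbb S^p$, and let $t\in[0,1]$. Then*
$$\frac{(1-t^2)^{p/2}}{2p+2}\le\mathbb P(z_1\ge t)\le(1-t^2)^{p/2}.$$

*Proof.* The convex hull of the cap lies in a ball of radius $\sqrt{1-t^2}$. Surface area is monotone under inclusion of convex bodies, which gives the upper bound.

For the lower bound, let $\mathrm v_p$ be the volume of $\mathcal B(p)$. The cap projects onto its base, so its area is at least $\mathrm v_p(1-t^2)^{p/2}$. The whole sphere has area $(p+1)\mathrm v_{p+1}\le2(p+1)\mathrm v_p$. ∎
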